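# Constrained Vaccine Design Beyond the Greedy Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A peptide vaccine can be designed by maximizing a concave coverage objective over small sets of pairwise dissimilar peptides. Dai and Gifford proved two guarantees for greedy selection. It attains $1/2$ of the best design that is independent in the square of the similarity graph, and $1/(1+\Delta)$ of the true optimum, where $\Delta$ is the maximum degree. We improve both. The factor $1/2$ becomes $0.568$ for every concave utility. When the utility rewards up to $T$ hits, it becomes $1-\Theta(T^{-1/2})$, and the order of this loss is optimal. The factor $1/(1+\Delta)$ becomes $\Omega(\log^2\Delta/(\Delta(\log\log\Delta)^2))$, in time polynomial for each fixed $\Delta$. This matches the known hardness bound up to the $\log\log$ factors.

## 1 Introduction

A peptide vaccine should cause several of its peptides to be displayed in each recipient, and these peptides should differ enough that they do not fail together. Dai and Gifford (2023) model the first requirement by a submodular objective $\mathcal F_U$ and the second by a similarity graph $G$. A design is an independent set of $G$ with at most $k$ peptides.

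Let $\mathrm{OPT}$ be the value of the best design, and $\mathrm{OPT}_2$ the value of the best design that is also independent in $G^2$. When $G$ has maximum degree $\Delta>0$, their main guarantee (their Theorem 3) says that the greedy design $\hat S$ satisfies

$$\mathcal F_U(\hat S)\ge\max\Big(\frac{\mathrm{OPT}_2}{2},\ \frac{\mathrm{OPT}}{1+\Delta}\Big).$$

They also show that the factor $1/2$ cannot be raised above $1-1/e$ unless P = NP. We show that neither term of the greedy guarantee is the best possible.

### 1.1 Our contribution

We obtain $0.568\cdot\mathrm{OPT}_2$ for every utility $U$. The natural linear program cannot give more than $1/2$, so we round a stronger program in two ways. One rounding does well when peptides displayed by the same genotype have few neighbors in common. The other does well when they have many.

We also give a guarantee that improves with redundancy. For the utilities $U_T(x)=\min(x,T)$ used in Dai and Gifford's experiments, the factor is $1-\binom{2T}{T}4^{-T}-\epsilon$.

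Against $\mathrm{OPT}$, we reduce the problem to maximum weight independent set with asymptotically no loss. This holds for every monotone submodular objective, and improves on greedy by a factor that grows with $\Delta$.

### 1.2 Related work

Liu, Xu and Qian (2024) give an evolutionary algorithm for this problem that retains the greedy guarantee. Fahrbach et al. (2024) obtain the factor $1/2$ in a metric version. General methods for submodular objectives, such as those of Chekuri and Quanrud (2023) and Feldman and Ward (2026), give ratios of order $1/\Delta$ against $\mathrm{OPT}$.

For linear objectives without a cardinality constraint, Halldórsson (2000) and Halperin (2002) obtain $\Omega(\log\Delta/(\Delta\log\log\Delta))$. Bansal, Gupta and Guruganesh (2018) gain nearly another logarithm in the unweighted case. Our reduction calls these algorithms. Subsampling has been used for other submodular problems, for example by Feldman, Harshaw and Karbasi (2017).

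Our basic linear program and first rounding rule are essentially those used by Addanki et al. (2022) for fair diversification. The rule is a form of Matérn's hard-core thinning. Mestre, Trinh and Wirth (2026) prove concentration for a closely related rule by using its self-similarity. We use self-similarity to compare expectations of all concave functions. Barman, Fawzi and Fermé (2021) make the analogous comparison with a Poisson variable when there is no graph, and prove that it is optimal there. Our stronger program is a lift in the sense of Sherali and Adams (1990).

### 1.3 Presentation

Section 2 sets up the relaxations. Section 3 gives the algorithms and their guarantees, Section 4 compares these with hardness bounds, and Section 5 discusses what remains open. All proofs are in Appendix A, where the proof of each theorem begins with a sketch.

## 2 Tilings provide relaxations of the well separated optimum

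### 2.1 Preliminaries

Let $V$ be the set of $n$ peptides, and $N[v]$ the closed neighborhood of $v$ in $G$. We write $x(S)=\sum_{v\in S}x_v$ and $f(v\mid S)=f(S\cup\{v\})-f(S)$.

Genotype $m$ has weight $\omega(m)$ and displays a random set $P_m\subseteq V$. As in Dai and Gifford's framework, peptides enter $P_m$ independently with given probabilities. The utility $U$ is concave and nondecreasing, with $U(0)=0<U(1)$, and

$$\mathcal F_U(S)=\sum_m\omega(m)\,\mathbb E\,U(|S\cap P_m|).$$

Our algorithms are randomized, and running times are expected times. Two routine lemmas remove the expectation from the objective and relax the cardinality constraint.

**Lemma 1.** For fixed $\epsilon>0$, one can construct in polynomial time a function $f(S)=\sum_j\lambda_jU(|S\cap P_j|)$, with explicit sets and nonnegative weights, such that with high probability $|f(S)-\mathcal F_U(S)|\le\epsilon\,\mathrm{OPT}_2$ for all $S$.

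When comparing with $\mathrm{OPT}_2$, we therefore work with $f$, at a cost of $2\epsilon$ in the ratio. On $\{0,\dots,n\}$, $U$ is a nonnegative combination of $U_1,\dots,U_n$. After reindexing, we can thus also write

$$f(S)=\sum_i\lambda_i\min(|S\cap P_i|,T_i).\tag{1}$$

**Lemma 2.** Fix $C,\epsilon>0$ and let $\alpha\le1$. Suppose one can sample in polynomial time an independent set $A$ with $\mathbb Ef(A)\ge\alpha\,\mathrm{OPT}_2$ and $\mathbb E(|A|-k)_+\le C\sqrt k$. Then a design of value at least $(\alpha-2\epsilon)\mathrm{OPT}_2$ can be found with high probability in polynomial time.

### 2.2 Independent sets of $G^2$ are tilings

Introduce a blank $\bar v$ for each peptide $v$. Peptides and blanks together are called *sites*. Each site $w$ has a *cell* $C_w\subseteq V$, given by $C_v=N[v]$ and $C_{\bar v}=\{v\}$. A site *covers* the peptides in its cell.

A *tiling* is a set of sites whose cells partition $V$. Its peptides are independent in $G^2$, so no cell contains two of them. Conversely, every independent set of $G^2$ extends to a tiling by adding blanks.

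A *fractional tiling* is a nonnegative vector $x$ on the sites such that

$$\sum_{w:\,u\in C_w}x_w=1\quad\text{for all }u\in V.\tag{2}$$

Adjacency is symmetric, so (2) implies $x(C_w)\le1$ for every site $w$.

### 2.3 Passing one half requires a stronger relaxation

Take $G=K_{m,m}$ and $k=2$, and let $f$ count the sides that a set meets. Putting $1/(m+1)$ on each peptide gives fractional value $2m/(m+1)$, while every design has value at most $1$. We therefore need information about several sites at once.

Fix a constant $R$. A *local measure* is a nonnegative function $\mu$ on sets $Q$ of at most $R$ sites. It must vanish unless the cells of $Q$ are pairwise disjoint, and it must satisfy

$$\mu(Q)=\sum_{w:\,u\in C_w}\mu(Q\cup\{w\})\qquad(|Q|<R,\ u\in V).\tag{3}$$

Our program has one local measure $\mu$, and another, $\mu_{i,v}$, for every term $i$ of (1) and every $v\in P_i$. Put $x_w=\mu(\{w\})$ and $y_{i,v}=\mu_{i,v}(\{v\})$, with $y_{i,v}=0$ outside $P_i$. The program is

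$$\max\sum_{i,v}\lambda_iT_i\,y_{i,v}\quad\text{subject to}\quad\mu(\emptyset)=1,\quad x(V)\le k,\quad T_i\,\mu_{i,v}\le\mu,\quad\sum_{v\in P_i}\mu_{i,v}\le\mu.\tag{4}$$

It has polynomial size, and $x$ is a fractional tiling. Its value $L$ is at least $\mathrm{OPT}_2$. To see this, let $O$ be the tiling of the optimal set and take $\mu(Q)=\mathbb 1_{Q\subseteq O}$. For each $i$, set $\mu_{i,v}=\mu/T_i$ for $\min(|O\cap P_i|,T_i)$ peptides of $O\cap P_i$, and $\mu_{i,v}=0$ for the rest.

## 3 Methods

### 3.1 Clock rounding benefits from redundancy

**Algorithm 1 (clock rounding).** Given a fractional tiling $x$, let each site $w$ ring at the times of an independent Poisson process of rate $x_w$. Select peptide $v$ if $v$ rings first among the sites covering $v$.

The selected set is independent, and by (2) it contains $v$ with probability $x_v$.

Let $Y_j$ be the number of tails before the $j$th head of a fair coin, and define

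$$\rho_U=\inf_{j\ge1}\frac{\mathbb E\,U(Y_j)}{U(j)}.$$

**Theorem 1.** For fixed $\epsilon>0$, a design of value at least $(\rho_U-\epsilon)\mathrm{OPT}_2$ can be found with high probability in polynomial time. Moreover, $\rho_{U_T}=1-\binom{2T}{T}4^{-T}$.

### 3.2 Linking deletions to replacements passes one half for every utility

For $T=1$, Theorem 1 gives only $1/2$. The loss occurs when one ring excludes many peptides displayed by the same genotype. In that case, common neighbors indicate which peptides can replace each other. Our second algorithm uses this to time the deletion of a peptide to coincide with the insertion of a likely replacement.

Fix a small $\delta>0$, and put $r=\lceil1/\delta\rceil$, $D=\lceil\delta^{-1}\ln\delta^{-1}\rceil$ and $b=r^D$. The *state* of the algorithm consists of:

- an independent set $A$;
- a *claim* $z(a)$ for each $a\in A$, which is a site covering $a$;
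- at most one *owner* for each $v\in V$, which is some $a\in A$ with $v\in C_{z(a)}$.

A state and a set $X\subseteq V$ of *marked* peptides divide every tiling $O$ into blocks as follows. An unmarked peptide $v\in O$ with owner $a$ *points* to the site $w\in O$ covering $a$, provided that $|A\cap C_w|\le r$. The pointer is *kept* if the walk along pointers from $v$ visits at most $D$ distinct sites. The *blocks* are the connected components of $O$ under kept pointers.

Appendix A.4 shows that blocks have size at most $b$, and that $\mu(B\text{ is a block})$ is well defined when $R$ is large enough in terms of $\delta$. Let $X$ contain each peptide independently with probability $\delta$, and put

$$\beta(B)=\mathbb E_X\,\mu(B\text{ is a block}).$$

**Algorithm 2 (linked rounding).** Start with $A=\emptyset$. Each set $B$ *fires* at rate $\beta(B)$, computed from the current state. When $B$ fires:

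1. Delete the members of $A$ covered by $B$, and cancel their claims and ownerships.
2. Insert the peptides of $B$ into $A$.
3. Draw their claims one at a time. If $Q$ is the set of claims drawn so far in this firing, the next peptide $a$ draws a site $w$ covering $a$ with probability $\mu(Q\cup\{w\})/\mu(Q)$.
4. Make each inserted $a$ the owner of all of $C_{z(a)}$, replacing earlier owners.

Return $A$ at a uniformly random time in $[0,1/\delta]$.

We solve (4), apply Lemma 2 to both roundings, and keep the better design.

**Theorem 2.** For every utility $U$, a design of value at least $0.568\cdot\mathrm{OPT}_2$ can be found with high probability in polynomial time.

### 3.3 Subsampling reduces the problem to weighted independent set

In this subsection $f$ is any monotone submodular function with $f(\emptyset)=0$, given by a value oracle. Suppose a routine $\mathcal A$ approximates maximum weight independent set with expected ratio $h/d$ on graphs of maximum degree at most $d$.

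**Algorithm 3 (subsampled threshold selection).** For each $\tau=\epsilon2^j\max_vf(\{v\})$ with $0\le j\le\log_2k$:

1. Form $Z$ by keeping each peptide independently with probability $p=(1-\epsilon)d/\Delta$.
2. Start with $A=\emptyset$ and scan $V$ in a fixed order. Add $v\in Z$ if it has at most $d$ earlier neighbors in $Z$, $f(A)<\tau$, and $f(v\mid A)\ge\tau/k$. Record this marginal value as its weight $\nu(v)$.
3. Color $A$ greedily with $d+1$ colors, and record the heaviest color class.
4. Run $\mathcal A$ with weights $\nu$ on the members of $A$ that have at most $d$ neighbors in $Z$, and record its output.

Return the best recorded set.

**Theorem 3.** If $0<\epsilon<1/5$ and $\epsilon^{-3}\le d\le\Delta$, Algorithm 3 returns a design of expected value at least

$$\min\Big(\frac{\epsilon^2}{2(d+1)},\ (1-5\epsilon)\frac h\Delta\Big)\mathrm{OPT}.$$

Suppose $h=h(d)$ is a constant times powers of $\log d$ and $\log\log d$. Taking $d=\Delta/\operatorname{polylog}\Delta$ and letting $\epsilon\to0$ slowly gives the ratio $(1-o(1))h(\Delta)/\Delta$. In this sense the submodular objective and the cardinality constraint cost nothing asymptotically.

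**Corollary 4.** For large $\Delta$, the following expected ratios against $\mathrm{OPT}$ are attainable:

1. $\Omega\big(\frac{\log\Delta}{\Delta\log\log\Delta}\big)$, in polynomial time.
2. $\Omega\big(\frac{\log^2\Delta}{\Delta(\log\log\Delta)^2}\big)$, in time $2^{O(\Delta^\theta)}\operatorname{poly}(n)$, for any fixed $\theta\in(0,1/2]$. The constant in the ratio depends on $\theta$.

For a suitable $\theta$, the second running time is polynomial whenever $\Delta$ is polylogarithmic in $n$.

## 4 Results

### 4.1 The loss under redundancy has the optimal order

Even when $G$ has no edges, it is NP-hard to exceed $1-T^Te^{-T}/T!$ by a constant for the utility $U_T$ (Barman, Fawzi and Fermé 2021). The table compares factors against $\mathrm{OPT}_2$.

| $T$ | 1 | 2 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| Dai and Gifford | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 |
| Theorems 1 and 2 | 0.568 | 0.624 | 0.687 | 0.753 | 0.823 | 0.874 |
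| Hardness bound | 0.633 | 0.730 | 0.776 | 0.825 | 0.875 | 0.912 |

Our loss is asymptotic to $1/\sqrt{\pi T}$, and the unavoidable loss to $1/\sqrt{2\pi T}$.

### 4.2 The dependence on the degree is nearly optimal

Maximum independent set is a special case of the design problem. Under the Unique Games Conjecture, its best polynomial time ratio is $O(\log^2\Delta/\Delta)$ for large fixed $\Delta$ (Austrin, Khot and Safra 2011). Corollary 4 is within a factor $O((\log\log\Delta)^2)$ of this bound.

## 5 Discussion

We have improved both terms of the greedy guarantee. We have not determined the best factor against $\mathrm{OPT}_2$ for general $U$, which lies between $0.568$ and $1-1/e$. Theorems 1 and 2 use the form of $\mathcal F_U$, while Theorem 3 needs only a value oracle. Theorem 1 rounds one ordinary linear program. The polynomial in Theorem 2 has very large degree, so that result concerns approximability and is not a practical method.

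## References

- Addanki, McGregor, Meliou and Moumoulidou. 2022. Improved approximation and scalability for fair max-min diversification. arXiv:2201.06678.
- Austrin, Khot and Safra. 2011. Inapproximability of vertex cover and independent set in bounded degree graphs. *Theory of Computing* 7.
- Bansal, Gupta and Guruganesh. 2018. On the Lovász theta function for independent sets in sparse graphs. *SIAM J. Comput.* 47. Numbering follows arXiv:1504.04767.
- Barman, Fawzi and Fermé. 2021. Tight approximation guarantees for concave coverage problems. arXiv:2010.00970.
- Chekuri and Quanrud. 2023. Independent sets in elimination graphs with a submodular objective. arXiv:2307.02022.
- Dai and Gifford. 2023. Constrained submodular optimization for vaccine design. *AAAI*. arXiv:2206.08336.
- Fahrbach, Ramalingam, Zadimoghaddam, Ahmadian, Citovsky and DeSalvo. 2024. GIST: Greedy independent set thresholding for max-min diversification with submodular utility. arXiv:2405.18754.
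- Feldman, Harshaw and Karbasi. 2017. Greed is good: Near-optimal submodular maximization via greedy optimization. *COLT*.
- Feldman and Ward. 2026. Submodular maximization over a matroid $k$-intersection: Multiplicative improvement over greedy. arXiv:2602.08473.
- Halldórsson. 2000. Approximations of weighted independent set and hereditary subset problems. *J. Graph Algorithms Appl.* 4.
- Halperin. 2002. Improved approximation algorithms for the vertex cover problem in graphs and hypergraphs. *SIAM J. Comput.* 31.
- Karger, Motwani and Sudan. 1998. Approximate graph coloring by semidefinite programming. *J. ACM* 45.
- Liu, Xu and Qian. 2024. Peptide vaccine design by evolutionary multi-objective optimization. *IJCAI*.
- Mestre, Trinh and Wirth. 2026. Rounding the ball LP for fair max-min diversification. arXiv:2609.34269.
- Sherali and Adams. 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3.

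## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $W=\sum_m\omega(m)\Pr(P_m\ne\emptyset)$. Singletons are independent in $G^2$, so
$$W\,U(1)\le\sum_v\mathcal F_U(\{v\})\le n\,\mathrm{OPT}_2.$$
Draw $m$ in proportion to its term in $W$. Then draw $P$ from the law of $P_m$ conditioned on being nonempty, which can be done by first drawing its least element.

The variable $W\,U(|S\cap P|)$ has mean $\mathcal F_U(S)$ and lies in $[0,n^2\mathrm{OPT}_2]$. Average $O(n^5/\epsilon^2)$ samples, and apply Hoeffding's inequality with a union bound over all $S$. ∎

### A.2 Proof of Lemma 2

We may assume $\alpha\ge2\epsilon$. If $k\le(C/\epsilon)^2$, enumerate all designs. Otherwise $\mathbb E(|A|-k)_+\le\epsilon k$.

Order $A$, and let $A'$ consist of the $\min(k,|A|)$ members with the largest marginal values over their predecessors. By submodularity,
$$f(A)\le f(A')\big(1+(|A|-k)_+/k\big)\qquad\text{and}\qquad f(A)\le n\,\mathrm{OPT}_2.$$
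Let $p$ be the probability that $f(A')\ge(\alpha-2\epsilon)\mathrm{OPT}_2$. Taking expectations gives $\alpha\le(\alpha-2\epsilon)(1+\epsilon)+pn$, so $p\ge\epsilon/n$. Polynomially many repetitions suffice. ∎

### A.3 Proof of Theorem 1

*Proof sketch.* A ring excludes peptides of total mass at most one. The worst case is that mass disappears in whole units, each of which contributes a geometric number of selected peptides. We prove this by induction on the first ring.

**A comparison variable.** Let $E,E',E_1,E_2,\dots$ be independent exponential variables of mean one. For $s=j+t$, with $j$ an integer and $0\le t<1$, put
$$\Lambda_s=E_1+\dots+E_j+tE_{j+1}.$$
Let $Y_s$ be Poisson with random mean $\Lambda_s$. For integer $s$, this agrees with Section 3.1.

Let $\varphi$ be concave and nondecreasing on the nonnegative integers, and write $\varphi^+(m)=\varphi(m+1)$. The function $g(\lambda)=\mathbb E\varphi(\mathrm{Poi}(\lambda))$ has derivative $\mathbb E(\varphi^+-\varphi)(\mathrm{Poi}(\lambda))$, so it is concave. Define
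$$H_\varphi(s)=\mathbb Eg(\Lambda_s)=\mathbb E\varphi(Y_s),\qquad J_\varphi(s)=\mathbb Eg'(\Lambda_s)=H_{\varphi^+}(s)-H_\varphi(s).$$
Concavity gives $J_{\varphi^+}\le J_\varphi$. We claim that

$$H_\varphi(s-z)\ge H_\varphi(s)-zJ_\varphi(s)\qquad\text{for }0\le z\le\min(1,s).\tag{5}$$

For $a>a'>0$, the density of $aE+a'E'$ at $u$ is $(e^{-u/a}-e^{-u/a'})/(a-a')$. Integrating by parts and passing to limits gives, for all $a\ge a'\ge0$ and $\lambda\ge0$,

$$\mathbb Eg(\lambda+aE)-\mathbb Eg(\lambda+a'E)=(a-a')\,\mathbb Eg'(\lambda+aE+a'E').\tag{6}$$

If $z\le t$, then (6) gives
$$H_\varphi(s)-H_\varphi(s-z)=z\,\mathbb Eg'(\Lambda_s+(t-z)E')\le zJ_\varphi(s).$$
If $z>t$, then $j\ge1$. In this case (6) gives both $H_\varphi(s)-H_\varphi(s-1)=J_\varphi(s)$ and
$$H_\varphi(s-z)-H_\varphi(s-1)=(1-z)\,\mathbb Eg'\big(\Lambda_{j-1}+(1+t-z)E+tE'\big)\ge(1-z)J_\varphi(s).$$
Subtracting proves (5).

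**The induction.** Let $A$ be the output of Algorithm 1. We show by induction on $|P|$ that, for all such $\varphi$ and all $P\subseteq V$,

$$\mathbb E\varphi(|A\cap P|)\ge H_\varphi(x(P)).\tag{7}$$

The empty set gives equality. Otherwise put $s=x(P)$ and $z_w=x(P\cap C_w)\le\min(1,s)$. Condition on $w$ being the first site to ring among those whose cells meet $P$. This has probability proportional to $x_w$. By memorylessness, $|A\cap P|$ is then distributed as $\mathbb 1_{w\in P}+|A'\cap(P\setminus C_w)|$, where $A'$ is a fresh output.

Apply the induction hypothesis and (5), using $\varphi^+$ if $w\in P$ and $\varphi$ otherwise. The conditional expectation is at least
$$H_\varphi(s)+(\mathbb 1_{w\in P}-z_w)J_\varphi(s).$$
By (2), $\sum_wx_wz_w=s=\sum_{w\in P}x_w$. The second term therefore averages to zero, which proves (7).

**The ratio.** Let $\bar U$ interpolate $U$ linearly between integers. Choose $x$ to maximize $\sum_j\lambda_j\bar U(x(P_j))$ over fractional tilings with $x(V)\le k$. This is a linear program of value at least $\mathrm{OPT}_2$. The function $H_U$ is concave between consecutive integers, so $H_U\ge\rho_U\bar U$. Hence (7) gives $\mathbb Ef(A)\ge\rho_U\mathrm{OPT}_2$.

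The increments $H_U(j)-H_U(j-1)=J_U(j)$ are nonnegative and nonincreasing. So for $U=U_T$, the infimum defining $\rho_U$ is attained at $j=T$. The probabilities $p_m=\Pr(Y_T=m)=\binom{m+T-1}{m}2^{-m-T}$ satisfy
$$(T-m)p_m=2\big((m+1)p_{m+1}-mp_m\big).$$
Summing over $m<T$ gives $\mathbb E(T-Y_T)_+=2Tp_T=T\binom{2T}{T}4^{-T}$, which proves the formula for $\rho_{U_T}$.

Finally, apply (7) with $P=V$ and $\varphi=U_k$:
$$\mathbb E(|A|-k)_+=x(V)-\mathbb EU_k(|A|)\le k(1-\rho_{U_k})\le\sqrt k.$$
Lemmas 1 and 2, with $\epsilon$ rescaled, finish the proof. ∎

### A.4 Proof of Theorem 2

*Proof sketch.* One parameter $\gamma$ measures how often peptides serving the same term of (1) are covered together. Our bound for clock rounding decreases in $\gamma$, and our bound for linked rounding increases. Both exceed $0.568$ at $\gamma=0.36$.

Take an optimal solution of (4), and define
$$c(a,v)=\sum_{w:\,a,v\in C_w}x_w,\qquad\gamma_{i,v}=\sum_ay_{i,a}\,c(a,v).$$
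In Steps 1 to 5 we fix a term $i$ and omit its index. Put $s=\sum_vy_v$. The constraints give

$$s\le1,\qquad Ty_v\le x_v,\qquad 0\le\gamma_v\le s,\qquad\sum_{a\in V}x_a\,c(a,v)=\sum_{w:\,v\in C_w}x_w\,x(C_w)\le1.\tag{8}$$

**Step 1: clock rounding.** We show that Algorithm 1 satisfies

$$\mathbb E\min(|A\cap P|,T)\ge T\sum_vy_v\Phi(\gamma_v),\qquad\Phi(\gamma)=\int_0^1p^\gamma e^{-(1-\gamma)(1-p)}\,dp.\tag{9}$$

Independently give each ring of $v$ at most one label from $\{1,\dots,T\}$, each label having probability $y_v/x_v$. A label *succeeds* if some peptide is selected by a ring carrying it. At most $\min(|A\cap P|,T)$ labels succeed.

Fix a label. Let $\tau_v$ be the first time that a site covering $v$ rings. For $S\subseteq P$, let $q(S)$ be the probability that no member of $S$ is selected by a ring with this label. Put $g(S)=\mathbb E\exp(-\sum_{v\in S}y_v\tau_v)$.

We claim that $q(S)\le g(S)$. Both equal $1$ at $S=\emptyset$. Otherwise, let sums run over the sites whose cells meet $S$, and put $\xi=\sum_wx_w$. Conditioning on the first ring among these sites gives
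$$\xi\,q(S)=\sum_w(x_w-y_w\mathbb 1_{w\in S})\,q(S\setminus C_w),\qquad(\xi+y(S))\,g(S)=\sum_wx_w\,g(S\setminus C_w).$$
Since $g(S\setminus C_w)\ge g(S)$, the claim follows by induction on $|S|$.

The label therefore succeeds with probability at least
$$1-g(P)=\sum_ay_a\int_0^\infty\mathbb E\Big[\mathbb 1_{\tau_a>t}\exp\Big(-\sum_vy_v\min(\tau_v,t)\Big)\Big]dt.$$
The event $\tau_a>t$ has probability $e^{-t}$. For $u\le t$ and $c=c(a,v)$,
$$\Pr(\tau_v>u\mid\tau_a>t)=e^{-(1-c)u}\le c+(1-c)e^{-u}.$$
So the conditional mean of $\sum_vy_v\min(\tau_v,t)$ is at most $\gamma_at+(1-\gamma_a)(1-e^{-t})$. Jensen's inequality and the substitution $p=e^{-t}$ give (9).

**Step 2: linked rounding is well defined.** A *query* to a tiling asks which site covers a given peptide. Call an event about tilings *local* if a procedure making at most $R/2$ adaptive queries decides it. An outcome of the procedure is its set $Q$ of answers, and a tiling has this outcome exactly when it contains $Q$.

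For any local measure $\mu$, define the measure of a local event as the sum of $\mu(Q)$ over accepting outcomes. To compare two procedures, run one after the other. By (3), both sums become sums over the joint outcomes. Each joint outcome of nonzero measure has disjoint cells, so it extends to a tiling by adding blanks. It follows that the definition does not depend on the procedure and is monotone in the event. It is also linear in $\mu$, and additive over disjoint events decided by a common procedure.

Now fix a state and a set of marks. At most $r$ pointers enter any site $w$ of a tiling $O$. Indeed, pointers enter only if $|A\cap C_w|\le r$, and each $a\in A\cap C_w$ owns at most one peptide of $O$. One query finds the only candidate: ask which site covers $z(a)$, or which site covers $a$ if $z(a)$ is a blank. One query also finds the pointer leaving a site.

If a pointer is kept, so are all later pointers on its walk. A block thus contains a single sink or cycle, and a fixed site on it is reached from every member within $D-1$ steps. Hence blocks have size at most $1+r+\dots+r^{D-1}\le b$.

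We can therefore decide whether $w\in O$, and find its block, with a number of queries bounded in terms of $\delta$. Choose $R/2$ to be at least this bound and at least $b+D+2$.

The events "$B$ is a block", over all $B\ni w$, partition the event $w\in O$. So in every state,

$$\sum_{B\ni w}\beta(B)=x_w.\tag{10}$$

Thus each peptide $v$ is inserted at rate $x_v$. By (2), it is covered by a firing block at rate exactly $1$. The set $A$ stays independent, because the cells of a block are disjoint and contain all neighbors of its peptides.

By (3), the claim of an inserted peptide $a$ has marginal law $x$ on the sites covering $a$. No cell contains two peptides of a block. So claims drawn in the same firing are distinct, and they have disjoint cells. Consequently $a$ becomes the owner of $v$ with probability exactly $c(a,v)$.

To simulate the process, take steps at rate $2n$. At each step draw $X$, and fire $B$ with probability $\mu(B\text{ is a block})/(2n)$. These probabilities sum to at most one and can be computed in polynomial time.

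**Step 3: labels.** For $v\in B\cap P$, put $\beta_v(B)=\mathbb E_X\,\mu_v(B\text{ is a block})$. By (4) and the argument for (10),
$$T\beta_v(B)\le\beta(B),\qquad\sum_{v\in B\cap P}\beta_v(B)\le\beta(B),\qquad\sum_{B\ni v}\beta_v(B)=y_v.$$
The first two inequalities say that the numbers $\beta_v(B)/\beta(B)$ form a fractional matching between $B\cap P$ and the labels $1,\dots,T$. When $B$ fires, award labels by a random matching with these marginals, independently of the claims. In every state, each label is then awarded to $v$ at rate $y_v$.

The *holder* of a label is its latest recipient, provided that this recipient has not been deleted since. Different labels have different holders. Fix a label, and let $\pi(t)$ be the probability that it has a holder at time $t$. It suffices to bound the time average of $\pi$ from below.

**Step 4: cells are rarely crowded.** Put $N_w=|A\cap C_w|$. Let $\mathcal E$ be either the event $a\in A$, with $\kappa=x_a$, or the event that $a$ is the holder, with $\kappa=y_a$.

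In every state, firings that start or restart $\mathcal E$ have rate $\kappa$. Every other firing that covers $a$ ends $\mathcal E$. Thus $\frac d{dt}\Pr(\mathcal E)\le\kappa-\Pr(\mathcal E)$, so $\Pr(\mathcal E)\le\kappa$. In particular, $\pi\le s$ and $\mathbb EN_w\le x(C_w)\le1$.

A firing inserts at most one peptide into $C_w$, and such firings have rate at most one. Hence
$$\frac d{dt}\mathbb E[\mathbb 1_{\mathcal E}N_w]\le\kappa(\mathbb EN_w+1)+\Pr(\mathcal E)-\mathbb E[\mathbb 1_{\mathcal E}N_w].$$
The process starts empty, so at all times

$$\mathbb E[\mathbb 1_{\mathcal E}N_w]\le3\kappa.\tag{11}$$

This also controls $|A|$. Its drift is $x(V)-|A|$, so $\mathbb E|A|\le k$. Summing (11) over $a\in C_w$ gives $\mathbb EN_w^2\le3x(C_w)$. A firing of $B$ changes $|A|$ by $\sum_{w\in B}(\mathbb 1_{w\in V}-N_w)$. By Cauchy–Schwarz, (10) and (2),
$$\frac d{dt}\operatorname{Var}|A|\le-2\operatorname{Var}|A|+b\Big(x(V)+3\sum_wx_w\,x(C_w)\Big)\le-2\operatorname{Var}|A|+4bk.$$
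Therefore $\mathbb E(|A|-k)_+\le\sqrt{2bk}$ at all times, as Lemma 2 requires.

**Step 5: the gain from links.** Let $\ell_v(t)$ be the probability that the holder exists and owns $v$. In every state, the label is awarded to a peptide that claims $v$ at rate $\gamma_v$. Once this event holds, it can end only in one of three ways:

- The holder is deleted and the label is not awarded. This has rate at most $1$.
- The label goes to a peptide that does not claim $v$. This has rate $s-\gamma_v\le1-\gamma_v$.
- An inserted peptide without the label claims $v$. This has rate $\sum_a(x_a-y_a)c(a,v)\le1-\gamma_v$, by (8).

It follows that

$$\ell_v'\ge\gamma_v(1-\ell_v)-(3-2\gamma_v)\ell_v=\gamma_v-(3-\gamma_v)\ell_v.\tag{12}$$

Suppose the holder $a$ owns $v\in P$. Consider a tiling that contains $v$ and a site $w$ covering $a$ with $N_w\le r$. The pointer from $v$ to $w$ exists and is kept, except in two cases. Either $v$ is marked, or the walk from $v$ computed with $X=\emptyset$ begins with $D$ distinct peptides, none of which is marked. These cases have total probability at most $\delta+(1-\delta)^D\le2\delta$.

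A single procedure, which follows that walk for $D$ steps, decides this for all $X$. So the bound carries over to the local measure $\mu_v$. Firings that delete $a$ and award the label to $v$ thus have rate at least
$$(1-2\delta)\sum_{w:\ a\in C_w,\ N_w\le r}\mu_v(\{v,w\}).$$
Without the restriction on $N_w$, the sum equals $y_v$, by (3). By (11), the probability that $a$ is the holder and $N_w>r$ is at most $3\delta y_a$. Averaging over states, the rate at which $v$ replaces a holder deleted in the same firing is at least
$$(1-2\delta)\,y_v(\ell_v-3\delta)\ge y_v(\ell_v-5\delta).$$

When there is no holder, one appears at rate $s$. An existing holder is deleted at rate $1$, but the replacements just counted leave the label held. Since $s\le1$,

$$\pi'\ge s-2\pi+\sum_vy_v(\ell_v-5\delta).\tag{13}$$

Average (12) and (13) over $[0,1/\delta]$, using $0\le\ell_v\le\pi\le s$. With bars denoting time averages,
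$$\bar\ell_v\ge\frac{\gamma_v}{3-\gamma_v}-\frac\delta2,\qquad 2\bar\pi\ge\sum_vy_v(1+\bar\ell_v-6\delta).$$
Summing over the labels shows that Algorithm 2 satisfies

$$\mathbb E\min(|A\cap P|,T)\ge T\sum_vy_v\big(\Psi(\gamma_v)-4\delta\big),\qquad\Psi(\gamma)=\frac3{6-2\gamma}.\tag{14}$$

**Step 6: combining the roundings.** Let $\gamma$ be the average of the $\gamma_{i,v}$ with weights $\lambda_iT_iy_{i,v}/L$. On $[0,1]$, $\Psi$ is convex and increasing. The function $\Phi$ is convex and decreasing, because its integrand is the exponential of an affine function of $\gamma$ with slope $\ln p+1-p\le0$.

By (9), (14) and Jensen's inequality, the two roundings have expected values at least $\Phi(\gamma)L$ and $(\Psi(\gamma)-4\delta)L$.

We have $\Psi(0.36)=25/44>0.5681$. To bound $\Phi(0.36)$, use $e^{-u}\ge1-u+u^2/2-u^3/6$ and $\int_0^1p^\gamma(1-p)^m\,dp=m!/\prod_{j=1}^{m+1}(\gamma+j)$. These give
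$$\Phi(0.36)\ge\frac1{1.36}\Big(1-\frac{0.64}{2.36}+\frac{0.64^2}{2.36\cdot3.36}-\frac{0.64^3}{2.36\cdot3.36\cdot4.36}\Big)>0.5682.$$

So one of the roundings has expected value at least $(0.5681-4\delta)\mathrm{OPT}_2$. Both meet the size condition of Lemma 2, by A.3 and Step 4. Taking $\delta=\epsilon=10^{-5}$ and applying Lemmas 1 and 2 leaves a ratio above $0.568$. ∎

### A.5 Proof of Theorem 3

*Proof sketch.* If the sample is already valuable, then so is one of its few color classes. Otherwise the optimal peptides keep nearly all their marginal value, and the recorded weights are an accurate linear objective for them.

Each addition raises $f(A)$ by at least $\tau/k$, and additions stop once $f(A)\ge\tau$. Hence $|A|\le k$, and all recorded sets are designs. We have $\nu(A)=f(A)$, and submodularity gives $f(S)\ge\nu(S)$ for $S\subseteq A$.

Consider an iteration with $\epsilon\,\mathrm{OPT}/2\le\tau\le\epsilon\,\mathrm{OPT}$. One exists because $\mathrm{OPT}$ is between $1$ and $k$ times $\max_vf(\{v\})$. If the final set satisfies $f(A)\ge\tau$ with probability at least $\epsilon$, then the heaviest color class has expected value at least $\epsilon\tau/(d+1)$. This gives the first term of the bound.

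Suppose otherwise, and let $O$ be an optimal design. For $o\in O$, let $O_o$ be the members of $O$ that precede $o$, and let $A_o$ be the current set when $o$ is scanned. Define
$$u_o=f(o\mid O_o),\qquad t_o=\mathbb 1_{f(A_o)<\tau}\,f(o\mid A_o\cup O_o).$$
Then $0\le t_o\le u_o$ and $\sum_ou_o=\mathrm{OPT}$. When the final set has $f(A)<\tau$,
$$\sum_ot_o\ge f(A\cup O)-f(A)\ge(1-\epsilon)\mathrm{OPT}.$$
Hence $\sum_o\mathbb Et_o\ge(1-2\epsilon)\mathrm{OPT}$.

Let $\mathcal E_o$ be the event that $o$ has at most $d$ neighbors in $Z$. By Chebyshev's inequality, it fails with probability at most $1/(\epsilon^2d)\le\epsilon$. The pair $(t_o,\mathbb 1_{\mathcal E_o})$ is independent of the event $o\in Z$.

If $o\in Z$, $\mathcal E_o$ holds and $t_o\ge\tau/k$, then $o$ is passed to $\mathcal A$ with weight at least $t_o$. So the part of $O$ passed to $\mathcal A$ has expected weight at least
$$p\sum_o\mathbb E\big[\mathbb 1_{\mathcal E_o}(t_o-\tau/k)\big]\ge p\Big(\sum_o\mathbb Et_o-\epsilon\sum_ou_o-\tau\Big)\ge p(1-4\epsilon)\mathrm{OPT}.$$
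This part is an independent set, and the graph given to $\mathcal A$ has maximum degree at most $d$. Multiplying by $h/d$ gives the second term. ∎

### A.6 Proof of Corollary 4

Apply Theorem 3 with $\epsilon=1/10$ and $d=\lceil\Delta^\theta\rceil$. Since $h\le d$ and $d^2=O(\Delta)$, the ratio is $\Omega(h/\Delta)$. Part 1 follows with $\theta=1/2$ from the polynomial time weighted algorithms of Halldórsson (2000) and Halperin (2002), which have $h=\Omega(\log d/\log\log d)$.

For part 2 we need $h=\Omega((\log d/\log\log d)^2)$ with weights. We check that the argument of Bansal, Gupta and Guruganesh (2018) allows this. It uses Johansson's coloring theorem (their Theorem 6.1): if a graph has maximum degree at most $d$ and every neighborhood is $q$-colorable, then a proper coloring with $O(d\log(q+1)/\log d)$ colors can be found in expected time $2^{O(d)}\operatorname{poly}(n)$.

Maximize $\sum_v\nu(v)x_v$ over a unit vector $\mathbf e$ and vectors $\mathbf a_v$ with $\mathbf a_v\cdot\mathbf e=|\mathbf a_v|^2=x_v$, and $\mathbf a_u\cdot\mathbf a_v=0$ on edges. For each neighborhood, also require a distribution on its independent subsets with marginals $x$. This relaxation has size $2^{O(d)}\operatorname{poly}(n)$.

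Put $\eta=3\ln\ln d/\ln d$, and split the vertices into three classes. In each class $K$ we find an independent set of expected weight $\Omega(1/(\eta^2d))\sum_{v\in K}\nu(v)x_v$.

*The class $x_v\le1/\ln^2d$.* Take the heaviest color class of a $(d+1)$-coloring.

*The class $1/\ln^2d<x_v<\eta$.* With positive probability, $\lceil\ln^2d\,\ln(2d)\rceil$ samples from a neighborhood's distribution cover all its vertices in $K$. So neighborhoods within $K$ are $O(\ln^3d)$-colorable. Johansson's theorem then gives a coloring with $O(\eta d)$ colors. The heaviest color class suffices, since $\nu(K)\ge\eta^{-1}\sum_{v\in K}\nu(v)x_v$.

*The class $x_v\ge\eta$.* We use the rounding of Karger, Motwani and Sudan (1998). Vertices with $x_v=1$ are isolated in $K$, and we take them all. For the others, let $\mathbf u_v$ be the unit vector along $\mathbf a_v-x_v\mathbf e$. On edges,
$$\mathbf u_u\cdot\mathbf u_v=-\sqrt{\frac{x_ux_v}{(1-x_u)(1-x_v)}}\le-\eta.$$
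Draw a standard Gaussian vector $\mathbf g$, and put $t=\sqrt{2\ln(2d)}/(1+\eta)$. Select $v$ if $\mathbf g\cdot\mathbf u_v\ge t$ and no neighbor in $K$ passes the same test.

Given that $v$ passes, each neighbor passes with probability at most $e^{-(1+\eta)^2t^2/2}=1/(2d)$. Since $(1+\eta)^{-2}\le1-\eta$ for $\eta\le1/2$, the vertex $v$ is selected with probability
$$\Omega(e^{-t^2/2}/t)=\Omega\big(d^{\eta-1}/\sqrt{\ln d}\big)=\Omega(\ln^2d/d).$$

The best of the three sets gives $h=\Omega(\eta^{-2})$, as required. ∎
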